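\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\sat}{{\rm sat}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Co}{\mathfrak{C}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Stable Superpositions, Effective Dimension, and the Size of Compositional Approximation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
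How many functions of $s$ variables must be composed to approximate a function of $d$ variables within $\e$, if errors in intermediate results may be amplified only by a bounded factor? For targets of smoothness $r$ and building blocks of smoothness $k$, with $d/r>s/k$, we show that the answer is $\e^{-\theta^*+o(1)}$, where $\theta^*=(d/r-s/k)/(1+s/k)$. We also find the optimal trade-off between size and depth. This is a sharp quantitative form of Vitushkin's theorem on Hilbert's thirteenth problem. In particular, a Lipschitz function can be stably approximated with $\e^{-(d-1)/2+o(1)}$ univariate Lipschitz functions and additions, the square root of the lower bound at bounded depth. The construction spreads the target over the layers by means of an error-correcting code. As a consequence we determine the entropy exponent of Dahmen's compositional approximation classes and the smoothness classes they contain. We then show that this exponent is attained by uniformly stable ReLU networks. When it is at least two, the same holds for solutions of parametric transport equations with data in these classes.
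\end{abstract}

\section{What this is about}\label{sec:1}

{\bf Background:} By the theorems of Arnold and Kolmogorov \cite{Ar,Ko}, every continuous function on a cube is a finite superposition of continuous univariate functions and addition. Vitushkin \cite{Vi} had shown that smoothness changes the answer. If $d/r>s/k$, some function of $d$ variables and smoothness $r$ is not a finite superposition of functions of $s$ variables and smoothness $k\ge1$. His theorem does not say how many such functions are needed for a given accuracy. That question has gained weight with deep neural networks (DNNs), and with architectures such as Kolmogorov--Arnold networks \cite{KAN} whose trainable units are low-dimensional functions.

Bounding the smoothness norms of the units does not yet give a useful problem. One may store the whole target in a single univariate function of tiny amplitude and magnify the result afterwards (Remark \ref{rem:weak}). The magnification then applies to every error as well. Dahmen \cite{Da} excludes this by working with {\em tamed} compositions, in which the map from each intermediate layer to the output has a bounded Lipschitz constant. He proposes the resulting approximation classes as a substitute for smoothness classes in high dimensions, and shows that solutions of parametric transport equations inherit such approximability from their data.

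How large these classes are is left open in \cite[\S~5]{Da}, together with their widths and their relation to DNN approximation spaces. One bound is available. In a tamed composition of $N$ Lipschitz functions of $s$ variables, it is enough to know each function up to $\e/N$. Hence about
\begin{equation}\label{count}
N\,(N/\e)^s
\end{equation}
bits describe the composition up to $\e$. This count underlies the network bounds in \cite{Da}, and it looks wasteful. Most of the bits it records are details of height $\e/N$, and stability prevents any one of them from being visible at accuracy $\e$. So one may ask:\\[1.2mm]
{\em how much information can a stable composition of low-dimensional functions actually deliver to its output?}\\[1.2mm]
To the best of our knowledge the literature does not answer this. Sharp rates for sums of ridge functions \cite{Ma} concern bounded depth. Rates for compositional targets \cite{SH1,BNS,NL,HFRP} start from a prescribed composition graph. Layerwise covering arguments \cite{BFT,WM} give upper bounds of the kind \eqref{count}. Constructions that pack many digits into one real number \cite{Ya,SH2} rely on magnifying fine details, which is what taming forbids; see \cite{CDPW,MX} on the stability and bit complexity of such rates.\\[1.4mm]
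{\bf Objectives:} Our main aim is to show that {\em all} of \eqref{count} can be used, up to a factor $\e^{o(1)}$. Each layer holds one symbol of a long codeword, at the small height that stability permits. A decoder running alongside recovers any requested message bit at the full height $\e$, while depending only weakly on each symbol. This gives the optimal exponent in Vitushkin's problem for tamed compositions, for all $d,s,r,k$ as above and at every depth.

It follows that the class with approximation order $N^{-\alpha}$ has the {\em effective dimension}
\begin{equation}\label{D}
D=s+\frac{s+1}{\alpha}.
\end{equation}
If $D<d$, its balls have entropy $\e^{-D+o(1)}$. If $D>d$, it contains every Lipschitz function. Our second aim is to attain this exponent with stable networks. In \cite{Da} the stability bounds for the networks blow up as $\e\to0$, and Remark 4.4 there suggests that this may be unavoidable. We obtain bounds independent of $\e$. For transport equations with $D\ge2$ we also lower the exponent $D+1$ of \cite[Theorem 4.2]{Da} to the optimal value $D$.

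Several ingredients are borrowed. The lower bound is Kolmogorov's entropy argument \cite{KT}. The code is an iterated product in the manner of Elias \cite{El}; product codes have been used for decoding with little memory in \cite{GGS}. The time stepping for transport uses randomized multilevel estimators \cite{RG}, a device applied to costly drift terms in \cite{Ja}. The main new point is that coding across layers makes the entropy bound attainable under a stability constraint.\\[1.4mm]
{\bf Layout:} Tamed compositions and their approximation classes are defined in \S~\ref{sec:comp}, and the transport problem in \S~\ref{sec:transport}. The results are stated in \S~\ref{sec:main} and discussed in \S~\ref{sec:outlook}. Their proofs follow in \S~\ref{sec:proofs}, with one lemma deferred to the Appendix.

\paragraph{Notational Conventions:} Lipschitz constants refer to the maximum norm $|\cdot|$ unless stated otherwise. For real $r\ge1$, the space $\Lip_r$ consists of the functions whose derivatives up to order $\lceil r\rceil-1$ are bounded, those of top order being H\"older continuous with exponent $r-\lceil r\rceil+1$. The norm is the largest of these bounds, and $U_r$ is the unit ball of $\Lip_r([0,1]^d)$. Distances between functions are uniform distances. The entropy $H_\e(\cK)$ is the binary logarithm of the least number of $\e$-balls covering $\cK$. By \cite{KT}, for small $\e$,
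\begin{equation}\label{KT}
c\,\e^{-d/r}\le H_\e(U_r)\le C\e^{-d/r}.
\end{equation}
Constants $c,C>0$ may change from line to line and never depend on $\e$.

\section{Compositions}\label{sec:comp}
\subsection{Tamed Representations}

Fix $s\in\N$ and a real $k\ge1$. A box is a product of compact intervals.

\begin{definition}\label{def:tamed}
Let $B\ge1$. Consider boxes $X_0=[0,1]^d$ and $X_j\subset[-B,B]^{d_j}$, $1\le j\le n$, with $d_n=1$, and maps $g^j:X_{j-1}\to X_j$. Suppose that each component of each $g^j$ is one of the following:
\begin{itemize}
\item[(i)] a copy of a coordinate, which keeps its interval;
\item[(ii)] an affine function of at most two coordinates, with coefficients in $[-B,B]$;
\item[(iii)] a function of at most $s$ coordinates, of norm at most $B$ in $\Lip_k([-B,B]^s)$.
\end{itemize}
Components of type (ii) or (iii) are called {\em gates}. The composition $G=g^n\circ\cdots\circ g^1$ has {\em depth} $n$ and {\em width} $\max_jd_j$. It is {\em $B$-tamed} if every {\em tail}
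$$
g^n\circ\cdots\circ g^j:X_{j-1}\to\R,\qquad 1\le j\le n,
$$
is $B$-Lipschitz.
\end{definition}

We write $\Co_{N,n}(B)$ for the set of $B$-tamed compositions with at most $N$ gates and depth at most $n$, and $\Co_N(B)$ when the depth is unrestricted. A {\em ReLU network} is a composition with $s=k=1$ whose only gate of type (iii) is $t\mapsto t_+$. Its copies are skip connections, and each gate has at most three weights.

\begin{rem}
For $k=1$ this is the taming of \cite[\S~2.2]{Da}, with two conventions made definite. The factors act on bounded boxes, as the supremum bounds in \cite{Da} require of linear factors. Linear and multilinear operations are charged by the number of gates that evaluate them. Whether copies are charged does not affect Theorems \ref{thm:main} and \ref{thm:size}: the lower bound on size counts only gates, while the construction controls depth times width.
\end{rem}

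\subsection{Approximation Classes}

For $k=1$ and $\alpha>0$ let
$$
\cK_{\alpha,s}(B):=\big\{v\in C([0,1]^d):\ \dist(v,\Co_N(B))\le BN^{-\alpha}\ \mbox{ for all }N\in\N\big\},
$$
and $\cA^{\alpha,s}:=\bigcup_{B\ge1}\cK_{\alpha,s}(B)$. This is the class $\cA^{\gamma,s}$ of \cite[\S~2.3]{Da} for $\gamma(N)=N^\alpha$. The set $\cK_{\alpha,s}(B)$ is closed and lies in $B\,U_1$. From now on $D$ denotes the number \eqref{D}.

\section{Parametric Transport Equations}\label{sec:transport}

Let $d=m+d_y$, where $m$ is fixed and $d_y$ may be large. We consider
\begin{equation}\label{pde}
\partial_tu+a(t,x,y)\cdot\nabla_xu=f(t,x,y),\qquad u(0,x,y)=u_0(x,y),
\end{equation}
for $t\in[0,1]$, $x\in\R^m$ and $y\in[0,1]^{d_y}$. The data are given for $(x,y)\in[0,1]^d$ and are extended in $x$ by projecting onto $[0,1]^m$. We assume that they are measurable in $t$ and that
\begin{equation}\label{data}
a_1(t,\cdot),\ldots,a_m(t,\cdot),\ f(t,\cdot),\ u_0\ \in\ \cK_{\alpha,s}(B),\qquad t\in[0,1].
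\end{equation}
No regularity in time is required. If $z$ is the characteristic with $\dot z(\tau)=a(\tau,z(\tau),y)$ and $z(t)=x$, then
\begin{equation}\label{sol}
u(t,x,y)=u_0(z(0),y)+\int_0^tf(\tau,z(\tau),y)\,d\tau.
\end{equation}
By Gronwall's inequality, $\|u\|_{\Lip_1}$ is bounded in terms of $B$. The choice $u_0=0$, $f=a_i$ gives $u=x_i-z_i(0)$, so statements about $u$ cover the characteristic field too.

\section{Main Results}\label{sec:main}

The first result gives the cost of stable superposition.

\begin{theorem}\label{thm:main}
Let $r,k\ge1$, assume that $\sigma:=s/k<\kappa:=d/r$, and put
$$
\theta^*:=\frac{\kappa-\sigma}{1+\sigma}.
$$
{\rm (a)} For each $B$ there is $c>0$ with the following property. If $0<\e\le1$ and every $v\in U_r$ lies within $\e$ of $\Co_{N,n}(B)$, then
\begin{equation}\label{lower}
N\,\min\{n,N\}^{\sigma}\ge c\,\e^{-(\kappa-\sigma)}.
\end{equation}
{\rm (b)} There is $B_0=B_0(d,s,k)$ with the following property. Let $0\le\theta\le\theta^*$, $\delta>0$ and $0<\e\le1$. Then every $v\in U_r$ lies within $\e$ of a $B_0$-tamed composition with
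\begin{equation}\label{upper}
\mbox{\rm depth}\le C\e^{-\theta-\delta},\qquad \mbox{\rm width}\le C\e^{-(1+\sigma)(\theta^*-\theta)-\delta},
\end{equation}
where $C$ depends only on $d,s,k,\delta$.

In particular, for $B\ge B_0$, the least number of gates that suffices for all $v\in U_r$ is $\e^{-\theta^*+o(1)}$ as $\e\to0$.
\end{theorem}

The product of the bounds in \eqref{upper} is $C\e^{-(\kappa-\sigma-\sigma\theta)-2\delta}$. Thus \eqref{lower} has the right exponent along the entire trade-off between size and depth. For Lipschitz targets and gates the two ends of this trade-off are
$$
N=\e^{-(d-s)+o(1)}\quad\mbox{at depth }\e^{-o(1)},\qquad N=\e^{-\frac{d-s}{s+1}+o(1)}\quad\mbox{at unrestricted depth}.
$$
In Hilbert's case $d=3$, $s=2$, depth reduces the number of bivariate functions from about $\e^{-1}$ to about $\e^{-1/3}$.

\begin{rem}\label{rem:weak}
If the condition on the tails is dropped from Definition \ref{def:tamed}, then $C\log^3(2/\e)$ gates suffice for every $v\in U_1$, already for $s=1$. With the weaker regularizer $\mathcal R^\circ$ of \cite[Remark 2.8]{Da}, every class of algebraic order therefore contains all Lipschitz functions.
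\end{rem}

Next we locate the classes $\cA^{\alpha,s}$ on the classical smoothness scale.

\begin{theorem}\label{thm:size}
Let $s<d$, $\alpha>0$ and $r\ge1$.\\
{\rm (a)} The inclusion $\Lip_r([0,1]^d)\subset\cA^{\alpha,s}$ holds if $d/r<D$ and fails if $d/r>D$. In particular, $\cA^{\alpha,s}=\Lip_1([0,1]^d)$ if $D>d$, and it is a proper subset if $D<d$.\\
{\rm (b)} For $B\ge B_0(d,s,1)$,
$$
H_\e(\cK_{\alpha,s}(B))=\e^{-\min\{d,D\}+o(1)},\qquad\e\to0.
$$
The upper bound holds in the form $C\e^{-\min\{d,D\}}$.
\end{theorem}

So the exponent $D$ in the network bound of \cite[Theorem 2.15]{Da} is the true information content of the class. The stability bound given there is exponential in $\e^{-1/\alpha}$. It can be made independent of $\e$ at the same exponent.

\begin{theorem}\label{thm:net}
For $v\in\cK_{\alpha,s}(B)$ and $0<\e\le1/2$ there is a $Cd$-tamed ReLU network $\cN_\e$ with $\|v-\cN_\e\|_\infty\le\e$ and at most
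$$
C\,d^{\,C}\,\e^{-D}\,\log^C(2/\e)
$$
gates. Every composition of consecutive layers of $\cN_\e$ is $Cd$-Lipschitz. Here $C$ depends only on $B,s,\alpha$.

If $D\le d$ and $B\ge B_0(d,s,1)$, the exponent $D$ cannot be lowered, even for networks that are only $\e^{-M}$-tamed with some fixed $M$.
\end{theorem}

Finally, solving the transport equation does not raise the effective dimension.

\begin{theorem}\label{thm:transport}
Assume \eqref{data} and let $0<\e\le1/2$. The solution of \eqref{pde} can be approximated within $\e$ on $[0,1]^{1+d}$ by a ReLU network with the stability properties of Theorem \ref{thm:net} and at most
$$
C\,d^{\,C}\,\e^{-\max\{D,2\}}\,\log^C(2/\e)
$$
gates, where $C$ depends only on $B,s,\alpha,m$. If $2\le D\le d_y$ and $B\ge B_0(d_y,s,1)$, the exponent is optimal in the sense of Theorem \ref{thm:net}. This is so even when $f=0$ and $u_0(x,y)=x_1$ are fixed.
\end{theorem}

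The condition $D\ge2$ is automatic for $s\ge2$.

\section{Comments and Outlook}\label{sec:outlook}

Theorem \ref{thm:size} also determines the order of the stable manifold widths in $L_2$. Two results of \cite{CDPW} are relevant. In a Hilbert space, the stable width of dimension $26n$ with Lipschitz constant $2$ is at most three times the $n$th entropy number. Conversely, algebraic decay of the stable widths implies the same decay of the entropy numbers. Now \eqref{KT} also holds in $L_2$, and the proof of Theorem \ref{thm:size} places a multiple of $U_r$ inside $\cK_{\alpha,s}(B)$ for $B\ge B_0$. Hence the best algebraic order of these widths is $1/\min\{d,D\}$.

Theorem \ref{thm:net} compares compositional classes with DNN approximation spaces. For $D\le d$, the order $\alpha$ with free gates implies every order below $1/D$ with tamed ReLU networks, and in general no order above $1/D$.

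The stability in these theorems concerns the evaluation of an approximant. The map from $v$ to its gates involves quantization and coding and is not continuous. The constants in Theorems \ref{thm:main} and \ref{thm:size} depend on $d$ in a way we have not tracked. Those in Theorems \ref{thm:net} and \ref{thm:transport} are polynomial in $d$.

Several questions remain. We do not know whether the factor $\e^{o(1)}$ can be removed, which would decide the endpoint $d/r=D$. For $D<2$, Theorem \ref{thm:transport} does not determine the exponent. It would also be interesting to know whether $\cA^{\alpha,s}\subset\cA^{\alpha',s'}$ whenever $s'<s$ and the second class has the larger effective dimension. For $s'=1$ that would be a version of Kolmogorov's theorem for the classes themselves.

\section{Proofs for \S~\ref{sec:main}}\label{sec:proofs}

The central step is Proposition \ref{prop:block}, which realizes an arbitrary pattern of bumps on one dyadic level. We first collect the tools.

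\subsection{Some Technical Prerequisites}
\subsubsection{Counting tamed compositions}

\begin{lemma}\label{lem:entropy}
For $0<\e\le1$, with $C$ depending on $B,s,k$,
$$
H_\e(\Co_{N,n}(B))\le CN\Big\{\big(\min\{n,N\}/\e\big)^{s/k}+\log(N+d)\Big\}.
$$
The $B$-tamed ReLU networks with at most $N$ gates have entropy at most $CN\log(2dNB/\e)$, with $C$ absolute.
\end{lemma}
\pf The {\em wiring} of a composition records the type of each gate, the inputs or earlier gates that supply its arguments, and the output. There are at most $(N+d)^{CN}$ wirings.

Let $G,\tilde G\in\Co_{N,n}(B)$ have the same wiring. Suppose that corresponding gates differ by at most $\tau$ for arguments in $[-B,B]$, and that the endpoints of corresponding intervals differ by at most $\tau$. Arrange the gates of $\tilde G$ in the layers of $G$. For an input $x$, let $\tilde z_j$ be the resulting state of $\tilde G$ in layer $j$. Let $z_j$ be its coordinatewise projection onto the box $X_j$ of $G$. Then $z_0=x$ and $|z_j-\tilde z_j|\le\tau$. Since gates are $CB$-Lipschitz,
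$$
|g^j(z_{j-1})-z_j|\le CB\tau .
$$
The left side vanishes if $g^j$ consists of copies. Telescoping with the tails of $G$ gives
\begin{equation}\label{perturb}
\|G-\tilde G\|_\infty\le CB^2\min\{n,N\}\,\tau .
\end{equation}
Choose $\tau$ so that the right side equals $\e$. By \eqref{KT}, the gates of type (iii) fall into $\exp(C\tau^{-s/k})$ sets of diameter $\tau$. For affine gates and for intervals, $(2B/\tau)^C$ sets suffice. Counting the possibilities proves both claims.\epf

\subsubsection{Elementary programs}\label{sssec:programs}

Here and in \S~\ref{ssec:main}, constants $C$ depend only on $d,s,k$ unless stated otherwise. They can be chosen uniformly in $r$ and $\theta$, since $1\le r<dk$ and $\theta\le d$.

We describe compositions as programs. A step, that is, a layer, computes new variables by gates and copies the variables that are needed later. All our gates are defined for all real arguments. A tail is the output as a function of the variables present after some step, {\em regarded as independent real variables}. We bound tails on the whole space. The interval of a variable is the range of its gate over the intervals of its arguments.

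Fix $C^\infty$ functions on $\R$ with bounded derivatives as follows:
\begin{itemize}
\item $\sat$ is nondecreasing, $1$-Lipschitz, bounded by $2$, and the identity on $[-1,1]$;
\item $\rho$ takes values in $[0,1]$, equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$, and $|\rho'|\le4$;
\item $\chi$ takes values in $[0,1]$, vanishes on $[\frac14,\frac34]$, and $\chi(0)=\chi(1)=1$.
\end{itemize}
A product $ww'$ is computed as $\frac14({\rm sq}(w+w')-{\rm sq}(w-w'))$. Here ${\rm sq}$ is smooth, compactly supported, and equal to $t^2$ on a large fixed interval. This program is globally Lipschitz, and it is exact on the bounded ranges where we use it.

Let $\phi$ be the cardinal B-spline of order $q:=\lceil dk\rceil+1$, with support $[0,q]$. Let $p$ be the $1$-periodic function with $p(t)=\phi(4qt-q/2)$ on $[0,1]$. Then $p\in\Lip_k$, $0\le p\le1$, and $p$ is supported in $[\frac18,\frac38]+\Z$.

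\begin{lemma}\label{lem:digits}
Let $1\le l\le j$. There are programs with univariate and affine gates that compute from $t\in\R$
\begin{itemize}
\item[(i)] the value $p(2^jt)$;
\item[(ii)] a value that equals the $l$th binary digit of $t$ modulo $1$ whenever $p(2^jt)\neq0$.
\end{itemize}
They have depth at most $Cj$ and width at most $C$, and their tails are $C2^j$-Lipschitz.
\end{lemma}
\pf Choose $R\in C_c^\infty(0,\infty)$ with $R(1)=1$, $0\le R(t)\le t$ and $|R'|\le2$. On $\mathbb C=\R^2$, the map $\zeta\mapsto R(|\zeta|_2)\,\zeta^2/|\zeta|_2^2$ is $2$-Lipschitz in the Euclidean norm $|\cdot|_2$, as polar coordinates show. It is $\zeta^2$ times a smooth function of $|\zeta|_2^2$. Let $Q$ be this map preceded by $\sat$ in both coordinates. Then $Q$ is computed exactly by a fixed program, is $2$-Lipschitz in the Euclidean norm, and squares the points of the unit circle. Starting from $(\cos2\pi t,\sin2\pi t)$, its iterates produce $(\cos2^l\pi t,\sin2^l\pi t)$.

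For (i), apply $Q$ $j$ times and use
$$
p(t')=p_0(\cos2\pi t')\,\rho(\sin2\pi t'),\qquad t'=2^jt.
$$
The function $p_0(w)=p(\arccos(w)/2\pi)$ is supported in $|w|\le2^{-1/2}$ and belongs to $\Lip_k(\R)$.

For (ii), if $p(2^jt)\ne0$, then $|\sin2^l\pi t|\ge2^{l-j-2}$, and the digit is $1$ exactly when this sine is negative. Apply $Q$ $l-1$ times, take the negative of the sine, apply $w\mapsto\sat(2w)$ $j-l+2$ times, and finish with $\rho$.

In both programs a tail consists of at most $j+1$ maps that are $2$-Lipschitz in the Euclidean norm, and a bounded number of other steps.\epf

\subsubsection{A decoder with small derivatives}

Let $b\ge64$ be a power of two and let $I:=\{0,1\}^{\log_2b-1}$, so that $\#I=b/2$. Constants $C_b$ may also depend on $b$.

\begin{lemma}\label{lem:decoder}
There are maps $E:\{0,1\}^I\to\{0,1\}^b$ and $\Phi:\R^b\times\R^{\log_2b-1}\to[0,1]$ such that
\begin{equation}\label{Phi}
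\Phi(E(\mu),\iota)=\mu(\iota)\quad(\mu\in\{0,1\}^I,\ \iota\in I),\qquad
\Big|\frac{\partial\Phi}{\partial w_i}(w,\iota)\Big|\le\frac{40}{b}\quad\mbox{everywhere}.
\end{equation}
The map $\Phi$ is computed by a program with $C_b$ gates that reads its arguments only through $\rho$. The gate norms and intervals of this program are bounded independently of $b$.
\end{lemma}
\pf The binary entropy of $1/10$ is less than $1/2$. So a Hamming ball of radius $b/10$ in $\{0,1\}^b$ has at most $2^{b/2}$ points. A greedy choice gives $2^{b/2}$ words $E(\mu)$ at mutual distances greater than $b/10$. For $w\in\{0,1\}^b$ and $\iota\in I$ put
$$
\Phi_0(w,\iota):=\Big(1-\frac{10}{b}\,\dist_{\rm Ham}\big(w,\{E(\mu):\mu(\iota)=1\}\big)\Big)_+ .
$$
Then $\Phi_0(E(\mu),\iota)=\mu(\iota)$, and changing one $w_i$ changes $\Phi_0$ by at most $10/b$. Hence the multilinear interpolant of $\Phi_0$ has $w_i$-derivative at most $10/b$ in modulus on the unit cube. Let $\Phi$ be this interpolant, preceded by $\rho$ in every argument. This gives \eqref{Phi}.

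Evaluate the interpolant term by term in the Lagrange basis. All partial products and partial sums lie in $[0,1]$. We may therefore insert $\sat$ after each addition, which keeps the intervals bounded.\epf

We iterate this construction on the complete $b$-ary tree of height $K\ge0$. Assign a message $\mu:I^K\to\{0,1\}$ to the root. A node of height $l\ge1$ with message $\mu:I^l\to\{0,1\}$ passes to its children the messages $\mu_1,\ldots,\mu_b$ given by
$$
(\mu_1(\iota'),\ldots,\mu_b(\iota'))=E(\mu(\iota',\cdot)),\qquad\iota'\in I^{l-1}.
$$
Each leaf receives one bit. We call these $b^K$ bits the {\em codeword} of the root message.

To {\em decode} at $\iota=(\iota_1,\ldots,\iota_K)\in I^K$, put real numbers on the leaves and let each node of height $l$ apply $\Phi(\cdot,\iota_l)$ to the values of its children. Induction on the height and \eqref{Phi} give:
\begin{itemize}
\item[(D1)] if the leaves carry the codeword of $\mu$, the root has the value $\mu(\iota)$;
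\item[(D2)] whatever the other values are, the root is $(40/b)^{K-l}$-Lipschitz in the value of any one node of height $l$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:main}

For part (a) the constants may depend on $B$ and $r$. We may assume that $\e$ is small and that $N\le\e^{-\kappa}$. The hypothesis, \eqref{KT} and Lemma \ref{lem:entropy} give
$$
c\,\e^{-\kappa}\le H_{3\e}(U_r)\le H_\e(\Co_{N,n}(B))\le CN\big(\min\{n,N\}/\e\big)^\sigma,
$$
where we used $\log(N+d)\le C\e^{-\sigma}$. This is \eqref{lower}.

We turn to part (b). Let $\beta(x)\in\{0,1\}^{jd}$ list the first $j$ binary digits of the coordinates of $x$ modulo $1$. A {\em block of level} $j\ge1$ is a function
\begin{equation}\label{block}
F(x)=\eta\;\omega(\beta(x))\prod_{i=1}^dp(2^jx_i),\qquad0<\eta\le2^{-jr},\quad\omega:\{0,1\}^{jd}\to\{0,1\}.
\end{equation}

\begin{prop}\label{prop:block}
Let $0\le\theta\le\theta^*$ and $\theta':=\theta(1-6/\log_2b)$. Every block of level $j$ is computed exactly on $\R^d$ by a program with
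$$
\mbox{\rm depth}\le C_b\,j^2\,2^{jr\theta},\qquad\mbox{\rm width}\le C_b\,j\,2^{jr(1+\sigma)(\theta^*-\theta')},
$$
whose tails have Lipschitz constants at most $C+C_b\,j2^{-j}$. Its gate norms and intervals are bounded by $C$, and its output interval by $C\eta$.
\end{prop}
\pf {\em Step 1 - storing the pattern:} Put
$$
K:=\Big\lfloor\frac{jr\theta}{\log_2b}\Big\rfloor,\qquad
A:=\Big\lfloor\frac{jr+K\log_2(b/40)}{k}\Big\rfloor,\qquad h:=2^{-\lceil kA\rceil},
$$
and $W:=\big(jd-sA-K(\log_2b-1)\big)_+$. Then $K,A,W\le Cj$, and the choice of $A$ ensures that
\begin{equation}\label{balance}
\eta\,h^{-1}(40/b)^K\le2 .
\end{equation}
Both $K\log_2(b/40)$ and $K(\log_2b-1)$ are at least $jr\theta'-\log_2b$. Since $jd=jr\kappa$, it follows that
\begin{equation}\label{W}
W\le jr\big(\kappa-\sigma-(1+\sigma)\theta'\big)+C_b=jr(1+\sigma)(\theta^*-\theta')+C_b .
\end{equation}

Split the $jd$ digits, padded with constant zeros if necessary, into
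$$
\mbox{an address }\nu\in\{0,\ldots,2^A-1\}^s,\quad\mbox{an index }\iota\in I^K,\quad\mbox{a label }\lambda\in\{0,1\}^W .
$$
For each pair $(\nu,\lambda)$ form the codeword of the message $\iota\mapsto\omega(\nu,\iota,\lambda)$. Let $e_{\lambda,\ell}(\nu)$ be its bit at the leaf $\ell$. Fix a smooth $\psi:\R^s\to[0,1]$ with support in $(-\frac12,\frac12)^s$ and $\psi(0)=1$. Define the {\em tables}
$$
\Theta_{\lambda,\ell}(\xi):=h\sum_\nu e_{\lambda,\ell}(\nu)\,\psi(2^A\xi-\nu),\qquad\xi\in\R^s .
$$
They take values in $[0,h]$. Their $\Lip_k$ norms are at most $C$, because $h2^{kA}\le1$. They are the only gates that depend on $\omega$.\\[1.5mm]
{\em Step 2 - the program:} The input $x$ is copied through all steps. There are four phases.
\begin{itemize}
\item[I.] Compute the $jd$ digit variables $\beta_1,\ldots,\beta_{jd}$ by Lemma \ref{lem:digits}, {\em one after another}. Once computed, each is copied through to the end. Phases II and III read a digit only through $\rho(\beta_l)$, and this value is {\em computed afresh for each leaf, node or selection}.

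\item[II.] Run $2^W$ decoding trees in parallel, one for each label $\lambda$, all at the index $\iota$ given by the digits. Evaluate each tree depth first, one node at a time. At a leaf $\ell$, assemble $\xi=2^{-A}\nu$ from the address digits by successive additions. Then apply $\Theta_{\lambda,\ell}$ and double the result $\log_2(1/h)$ times.

\item[III.] Select the root value of the tree named by the label digits. This takes $W$ rounds of parallel operations
$$
(w,w')\mapsto(1-\rho(\beta_l))\,\sat(w)+\rho(\beta_l)\,\sat(w').
$$
Call the result $V$.

\item[IV.] Starting from $w=V$, perform $w\leftarrow\sat(w)\chi(\beta_l)$ for $l=1,\ldots,jd$. Then perform $w\leftarrow\sat(w)p(2^jx_i)$ for $i=1,\ldots,d$, using Lemma \ref{lem:digits}. Output $\eta w$.
\end{itemize}
If some $p(2^jx_i)$ vanishes, the output is $0$. Otherwise the digits are correct, the leaves carry codewords, and $V=\omega(\beta(x))$ by (D1). So the program computes $F$.

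A tree has at most $2b^K\le2\cdot2^{jr\theta}$ nodes, and each takes at most $C_bj$ steps. The other phases take at most $Cj^2$ steps. At any time a tree holds at most $bK$ finished values and at most $C_b$ working variables. Together with \eqref{W} this gives the bounds on depth and width.

All nonlinear gates are bounded. The only long chains of affine gates are the address sums and the doublings, and their intervals lie in $[0,1]$. Hence the intervals are bounded as claimed.\\[1.5mm]
{\em Step 3 - the tails:} Each update in Phase IV is $1$-Lipschitz in $w$ and $2$-Lipschitz in its factor, which lies in $[0,1]$. There are $jd$ factors with Lipschitz constant $C$ and $d$ factors with Lipschitz constant $C2^j$. By Lemma \ref{lem:digits}, the rest of an update already under way is $C2^j$-Lipschitz. So a tail starting in Phase IV has Lipschitz constant at most $C\eta(j+2^j)\le C$, as $r\ge1$.

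Now let $T$ be a tail starting in one of the first three phases. It is continuous, so it suffices to bound its local Lipschitz constant on the open set $\{T\ne0\}$. Indeed, a segment that meets $\{T=0\}$ can be cut at its first and last zero.

By Phase IV, at a point with $T\neq0$ all $p(2^jx_i)$ are nonzero and no digit variable lies in $[\frac14,\frac34]$. Near such a point, therefore,
\begin{equation}\label{frozen}
\mbox{every value $\rho(\beta_l)$ still to be computed is constant and equals $0$ or $1$.}
\end{equation}
This is why the many uses of the digits do not add up.

Suppose that $T$ starts in Phase I. By \eqref{frozen}, $V$ is locally constant. The digits not yet begun are computed from $x$, and they are locally constant by Lemma \ref{lem:digits}. At most one digit is under way, and it is $C2^j$-Lipschitz in its working variables. The finished digits act only through the factors $\chi(\beta_l)$, and $x$ acts only through the factors $p(2^jx_i)$. The local Lipschitz constant of $T$ is thus at most $C\eta(j+2^j)\le C$.

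Suppose that $T$ starts in Phase II or III. The factors of Phase IV again contribute at most $C$. By \eqref{frozen}, $V$ depends locally only on the working variables and finished values of these two phases. Each complete round of Phase III is $1$-Lipschitz in the maximum norm. So $V$ is $C$-Lipschitz for a start in Phase III, and for a start in Phase II it is enough to consider a single tree. By (D2) there are three contributions to the Lipschitz constant of its root:
\begin{itemize}
\item the finished values contribute at most $bK$ in total;
\item an inner node under way contributes at most $C_b$;
\item a leaf under way contributes at most $Ch^{-1}(40/b)^K$, since the remaining additions, the table and the doublings form a $Ch^{-1}$-Lipschitz map.
\end{itemize}
The leaves not yet begun have locally constant values. After multiplication by $\eta\le2^{-j}$, the sum of these contributions is at most $C_b\,j2^{-j}+C$ by \eqref{balance}.\epf

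It remains to decompose $v\in U_r$ into blocks and to add these stably.\\[1.5mm]
{\em Decomposition:} The function $v(2\,\cdot)$ extends from $[0,\frac12]^d$ to a $1$-periodic function of $\Lip_r$ norm at most $C$. At the cost of one affine layer we may thus assume that $v$ is periodic.

For $j\ge1$ consider the periodic splines generated by the tensor product B-splines $\prod_i\phi(4q2^jx_i-\gamma_i)$, $\gamma\in\Z^d$. We use three standard facts; see, e.g., \cite{DP}.
\begin{itemize}
\item A local quasi-interpolant gives a spline $v_j$ of level $j$ with
\begin{equation}\label{spline}
\|v-v_j\|_\infty\le C2^{-jr},\qquad\|v_j\|_{\Lip_1}\le C .
\end{equation}
\item The B-spline coefficients of a spline are bounded by $C$ times its maximum norm.
\item One has $\phi(t)=2^{1-q}\sum_{i=0}^q\binom qi\phi(2t-i)$.
\end{itemize}
Round the coefficients of $v_j$ to integer multiples of $2^{-\lceil jr\rceil}$. Since $r\ge1$, \eqref{spline} remains valid. Put $v_0:=0$ and $\eta_j:=2^{-\lceil jr\rceil-qd}$. The level $j$ coefficients of $v_j-v_{j-1}$ are then integer multiples of $\eta_j$ of modulus at most $C\eta_j$.

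Sort the indices $\gamma$ by their residues modulo $4q$. Write the bounded integer coefficients as signed sums of patterns of zeros and ones. This expresses $v_j-v_{j-1}$ as a signed sum of at most $C$ translates of blocks of level $j$ with $\eta=\eta_j$. Each of them is $C$-Lipschitz. A translation only changes the initial sine and cosine gates in Lemma \ref{lem:digits}.\\[1.5mm]
{\em Summation:} Let $J\ge1$ be the least level at which the error bound in \eqref{spline} is at most $\e$. Choose $b$ with $6(1+\sigma)\theta^*/\log_2b<\delta/2$. Use Proposition \ref{prop:block} with this $b$ on all levels where $C_b\,j2^{-j}\le1$, and with $b=64$ on the finitely many other levels. The tails of all the blocks are then bounded by a constant independent of $\delta$.

Run the blocks of levels $1,\ldots,J$ one after another. Carry $x$ along, and add each signed output to an accumulator $z$. The interval of $z$ is bounded by $C\sum_j\eta_j\le C$. A tail starting in a block of level $j$ has the form
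$$
z\ \pm\ (\mbox{a tail of that block})\ +\ (\mbox{the remaining blocks of level }j)(x)\ +\ (v_J-v_j)(x).
$$
By \eqref{spline} it is $C$-Lipschitz. So $v_J$ is a $B_0$-tamed composition with $B_0=B_0(d,s,k)$. Summing the depths and taking the largest width gives \eqref{upper}, because $2^{Jr}\le C/\e$. This proves Theorem \ref{thm:main}.\epf

For Remark \ref{rem:weak}, use the same program with $r=1$, $K=W=0$ and $A=\lceil jd/s\rceil$. Only \eqref{balance} is lost. A block now has at most $Cj^2$ gates, so the total is at most $CJ^3$.

\subsection{Proof of Theorem \ref{thm:size}}

Take $N=\lceil(3B/\e)^{1/\alpha}\rceil$. Lemma \ref{lem:entropy} gives
$$
H_\e(\cK_{\alpha,s}(B))\le CN^{s+1}\e^{-s}\le C\e^{-D}.
$$
The bound $C\e^{-d}$ follows from $\cK_{\alpha,s}(B)\subset B\,U_1$.

Let $r\ge1$ and $s<d/r<D$. For $k=1$ we have $\theta^*=(d/r-s)/(s+1)<1/\alpha$. Theorem \ref{thm:main}(b), with $\theta=\theta^*$ and small $\delta$, gives $\dist(v,\Co_N(B_0))\le CN^{-\alpha}$ for all $v\in U_r$ and all $N$. For small $N$ the zero function serves. Scaling the output by one more affine gate, we obtain
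\begin{equation}\label{embed}
c\,U_r\subset\cK_{\alpha,s}(B_0)
\end{equation}
for some $c>0$. Scaling by a large factor only increases $B$, so $\Lip_r\subset\cA^{\alpha,s}$. The case $d/r\le s$ follows by decreasing $r$. The lower bound in (b) follows from \eqref{embed} and \eqref{KT} by letting $d/r$ increase to $\min\{d,D\}$.

Conversely, suppose that $\Lip_r\subset\cA^{\alpha,s}$. By Baire's theorem, one of the closed sets $\cK_{\alpha,s}(B)\cap\Lip_r$, $B\in\N$, contains a ball of $\Lip_r$. Comparing entropies gives $d/r\le D$.\epf

\subsection{Proof of Theorem \ref{thm:net}}

From here on, constants do not depend on $d$. Boolean circuits have AND and OR gates with two arguments, and NOT gates. Numbers are written in binary fixed point form.

\begin{lemma}\label{lem:circuit}
For $v\in\cK_{\alpha,s}(B)$ and $0<\e\le1$ there is a Boolean circuit with at most $C\e^{-D}\log^C(4/\e)$ gates that computes $v(x)$ up to $\e$ from the leading $C\log(4/\e)$ digits of the coordinates of $x$.
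\end{lemma}
\pf Choose $G\in\Co_N(B)$ with $N\le C\e^{-1/\alpha}$ and $\|v-G\|_\infty\le\e/2$. Let $\tau$ be a power of two comparable to $c\,\e/N$. In the interval of each input and each gate, place a net of spacing $\tau$ starting at the left endpoint. Represent values by their indices in these nets, and round after every gate.

The states remain in the boxes, and each layer containing a gate commits an error of at most $C\tau$. By telescoping with the tails of $G$, the output changes by at most $CN\tau\le\e/2$. A gate of type (iii) becomes a table with $C\tau^{-s}$ entries, which a circuit of size $C\tau^{-s}\log(1/\tau)$ evaluates. An affine gate, and the final conversion to binary form, need only arithmetic with $C\log(1/\tau)$ digits.\epf

\begin{lemma}\label{lem:stabilize}
Let $v\in U_1$ and $J\ge1$. Suppose that a Boolean circuit with $S$ gates computes $v$ up to $2^{-J-1}$ on $2^{-J}\Z^d\cap[0,1]^d$. Then there is a $Cd$-tamed ReLU network with at most $C(dJ)^C(S+2^J)$ gates that lies within $2^{1-J}$ of $v$. All compositions of its consecutive layers are $Cd$-Lipschitz. The constant $C$ is absolute.
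\end{lemma}

Lemma \ref{lem:stabilize} is proved in the Appendix. Divide $v$ by a fixed power of two that exceeds $B$. The two lemmas and $D>1$ then give the first part of Theorem \ref{thm:net}.

For the second part, suppose that $\e^{-M}$-tamed networks with $N$ gates approximate all of $\cK_{\alpha,s}(B)$ within $\e$. Theorem \ref{thm:size} and Lemma \ref{lem:entropy} give
$$
\e^{-D+o(1)}\le CN\log(2dN\e^{-M-1}),
$$
and hence $N\ge\e^{-D+o(1)}$.\epf

\subsection{Proof of Theorem \ref{thm:transport}}

Let $L\ge1$. By Lemma \ref{lem:stabilize} it suffices to compute $u$ up to $C2^{-L}$, on the grid of spacing $2^{-L}$, by a Boolean circuit of size $C(dL)^C2^{L\max\{D,2\}}$.\\[1.5mm]
{\em Step 1 - a random scheme:} Put ${\bf a}:=(-a,f)$. For each time $\tau$ and $0\le l\le L$, Lemma \ref{lem:circuit} provides a circuit ${\bf a}_l(\tau,\cdot)$ that approximates ${\bf a}(\tau,\cdot)$ up to $2^{-l}$. There are finitely many candidate circuits, so the first admissible one depends measurably on $\tau$. With ${\bf a}_{-1}:=0$, the differences $\Delta_l:={\bf a}_l-{\bf a}_{l-1}$ satisfy $|\Delta_l|\le C2^{-l}$.

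Let $n$ be a power of two comparable to $C_1dL^24^L$, where $C_1$ is a large constant. Draw $\tau_i$ uniformly from $[\frac{i-1}n,\frac in]$. Draw a level $l_i$ that equals $l\in\{0,\ldots,L\}$ with probability $\frac12 4^{-l}$ and is void otherwise. All draws are independent.

Given a grid point $(t,x,y)$, start from $Z_{nt}=(x,0)\in\R^{m+1}$. For $i=nt,\ldots,1$ put
$$
Z_{i-1}:=Z_i+\xi_i,\qquad\xi_i:=\frac{2\cdot4^{l_i}}{n}\,\Delta_{l_i}(\tau_i,Z_i,y),
$$
with $\xi_i=0$ if $l_i$ is void. The fields ignore the last coordinate of $Z_i$.\\[1.5mm]
{\em Step 2 - accuracy:} Condition on the preceding steps. Then $\xi_i$ has mean
$$
\int_{(i-1)/n}^{i/n}{\bf a}_L(\tau,Z_i,y)\,d\tau .
$$
Each of its components has second moment at most $CL/n^2$ and modulus at most $C2^L/n$.

Freedman's inequality \cite{Fr} concerns martingales starting at zero whose increments are bounded by $R$ and whose conditional variances sum to at most $V$. Such a martingale ever exceeds $\lambda$ in modulus with probability at most $2\exp(-\lambda^2/(2V+2R\lambda))$. Hence all partial sums of the centered $\xi_i$ are at most $2^{-L}$, except with probability $2(m+1)\exp(-cC_1dL)$. For large $C_1$ this holds simultaneously at all $(2^L+1)^{d+1}$ grid points with probability greater than $3/4$.

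On this event, compare $Z_i$ with the exact value $\big(z(i/n),\int_{i/n}^tf(\tau,z(\tau),y)\,d\tau\big)$. The field ${\bf a}$ is bounded by $B$ and $B$-Lipschitz, and $|{\bf a}-{\bf a}_L|\le2^{-L}$. So the errors $e_i$ satisfy
$$
e_i\le C2^{-L}+\frac Bn\sum_{i<i'\le nt}e_{i'} .
$$
The discrete Gronwall inequality gives $e_0\le C2^{-L}$. By \eqref{sol}, one evaluation of a circuit for $u_0$ now yields $u(t,x,y)$ up to $C2^{-L}$.\\[1.5mm]
{\em Step 3 - complexity:} For fixed draws the scheme is a Boolean circuit, in which step $i$ is switched off when $i>nt$. All additions are exact with $C\log n$ digits. The expected size is at most
$$
Cn\log^Cn\sum_{l=0}^L4^{-l}2^{lD}\le C(dL)^C\,2^{L\max\{D,2\}} .
$$
By Markov's inequality, the size is at most twice its expectation with probability at least $1/2$. So some draw is both accurate and small, and we fix it.\\[1.5mm]
{\em Step 4 - optimality:} Take $f=0$, $u_0=x_1$ and $a=(v(y),0,\ldots,0)$ with $|v|\le\frac12$. At $t=1$, $x_1=\frac12$ the solution equals $\frac12-v(y)$. By \eqref{embed} in dimension $d_y$, the function $v$ may range over a multiple of the unit ball of $\Lip_r([0,1]^{d_y})$ whenever $s<d_y/r<D$. These solutions therefore have entropy at least $\e^{-D+o(1)}$. We conclude with Lemma \ref{lem:entropy} as before.\epf

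\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:stabilize}}
By rounding the output of the given circuit we obtain, for $0\le j\le J$, integers $V_j(\nu)$ with
$$
|2^{-j}V_j(\nu)-v(2^{-j}\nu)|\le2^{-j},\qquad\nu\in\{0,\ldots,2^j\}^d .
$$
The hyperplanes $x_i\in2^{-j}\Z$ and $x_i\pm x_{i'}\in2^{1-j}\Z$, $i\ne i'$, triangulate $[0,1]^d$. These triangulations are nested in $j$.

To describe them, put $t_i:=\dist(x_i,2^{1-j}\Z)$ and sort these numbers as
$$
2^{-j}=:t_{(0)}\ge t_{(1)}\ge\cdots\ge t_{(d)}\ge t_{(d+1)}:=0 .
$$
The barycentric coordinates of $x$ are $2^j\tau_l$, where $\tau_l:=t_{(l)}-t_{(l+1)}$ for $0\le l\le d$. If $\tau_l>0$, the corresponding vertex is $2^{-j}\nu^l$. Here $\nu^l_i$ is the odd integer nearest to $2^jx_i$ if $t_i\ge t_{(l)}$, and the nearest even integer otherwise.

Let $P_j$ be the piecewise linear interpolant of $2^{-j}V_j$, and let $P_{-1}:=0$. Then $\|v-P_j\|_\infty\le2^{1-j}$. The partial derivatives of $P_j$ are differences of $V_j$ along coordinate edges, so $P_j$ is $3d$-Lipschitz. Each vertex of level $j\ge1$ is a vertex or an edge midpoint of level $j-1$. Hence
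$$
(P_j-P_{j-1})(x)=\sum_{l=0}^d\tau_l\,c_j(\nu^l)
$$
with integers $|c_j(\nu)|\le5$, each computed from at most three values of $V_j$ and $V_{j-1}$. Write $c_j$ as a signed sum of ten Boolean functions $\omega$ of the digits of $\nu$. Each has a circuit of size $C(S+(dJ)^C)$ in which negations occur only at the inputs.

We now compute one term $\tau_l\,\omega(\nu^l)$, after clipping a copy of $x$ to $[0,1]^d$. Let $\pi:\{0,\ldots,2^j\}\to\{0,1\}$ be a binary digit or its negation. Let $o_\pi(t)$ be the maximum of zero and the tents $2^{-j}-|t-2^{-j}\mu|$ over odd $\mu$ with $\pi(\mu)=1$. Define $e_\pi(t)$ in the same way with even $\mu$. Checking the cases $t_i\ge t_{(l)}$ and $t_i\le t_{(l+1)}$ gives
$$
\tau_l\,\pi(\nu_i^l)=\min\Big\{\tau_l,\ \max\big\{0,\ o_\pi(x_i)-t_{(l+1)},\ e_\pi(x_i)-2^{-j}+t_{(l)}\big\}\Big\}.
$$
Feed these scaled digits into the circuit for $\omega$, with AND and OR replaced by minimum and maximum. The output is $\tau_l\,\omega(\nu^l)$.

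The numbers $t_i$ are also maxima of tents, and sorting uses minima and maxima. So apart from a bounded number of affine layers, every layer of this program is $1$-Lipschitz. All its partial compositions are therefore $C$-Lipschitz.

Minimum and maximum take a bounded number of ReLU layers. To keep the intervals bounded, follow each of them by clipping to $[-2,2]$, and clip the output of the term to $[0,2^{-j}]$. Clipping to $[w_0,w_1]$ is realized as $w\mapsto w_1-(w_1-w_0-(w-w_0)_+)_+$. These clippings are $1$-Lipschitz and do not change the computed values. A partial composition that begins or ends inside such a group of layers loses only a constant factor.

Finally, evaluate the terms one after another, level by level, and add them to an accumulator. Its interval is bounded by $10(d+1)\sum_j2^{-j}\le Cd$. A sum of consecutive terms is a difference $P_j-P_{j'}$ plus at most $20(d+1)$ single terms, so it is $Cd$-Lipschitz in $x$. Hence every composition of consecutive layers is $Cd$-Lipschitz. The network computes $P_J$ and has at most $C(dJ)^C(S+2^J)$ gates.\epf

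\end{document}
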